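# KERNEL GRADIENT DESCENT FOR THE MAXIMUM CORRENTROPY CRITERION: AN ELEMENTARY CONVERGENCE ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu proved a capacity-dependent learning rate for the projected last iterate of kernel gradient descent under the maximum correntropy criterion (MCC). We give a short, self-contained proof of that theorem and of the accompanying bound on the norms of the iterates. The original argument imports a localized concentration inequality from empirical process theory and applies it repeatedly on shrinking balls. We replace both steps by one Gaussian integral, which controls the sample error on the whole reproducing kernel Hilbert space at once. The only tail inequality used is Markov's. The proof also removes the $\epsilon$-loss in the rate and the additive term involving the scaling parameter, and it allows a smaller scaling parameter.

## 1. Introduction

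Correntropy measures the similarity of two random variables through a Gaussian window applied to their difference [11]. Large differences receive little weight, which makes its maximization attractive for regression with outliers [3].

Let $\mathcal X$ be a separable metric space and let $\rho$ be the law of a pair $(X,Y)$ in $\mathcal X\times\mathbb R$. We wish to recover $f_\rho(x)=\mathbb E(Y\mid X=x)$ from an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. Maximizing the empirical correntropy with scaling parameter $\sigma>0$ amounts to minimizing

$$\mathcal R_{\mathbf z}(f)=\frac2m\sum_{i=1}^m\phi_\sigma(f(x_i)-y_i),\qquad \phi_\sigma(u)=\sigma^2\big(1-e^{-u^2/(2\sigma^2)}\big).\tag{1.1}$$

Hu [6] studied gradient descent for this non-convex functional in a reproducing kernel Hilbert space (RKHS). The main theorem of [6] says that early stopping and projection give the learning rate of regularized least squares, up to an arbitrarily small loss in the exponent, when $\sigma$ is large enough.

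Our aim is to prove this by elementary means. The key observation is that the square loss of a projected function behaves well under symmetric perturbations $f\pm h$. On average over the two signs, the empirical error rises by at most a quadratic form in $h$, while the excess generalization error keeps at least half of its value. Integrating over $h$ then turns an estimate for one fixed function into an estimate for all functions. The cost is the determinant of a regularized Gram matrix.

Section 2 states the results, Section 3 compares the argument with earlier ones, and Section 4 contains the complete proofs.

## 2. Preliminaries and main results

We work in the setting of [6]. Assume $|Y|\le B$, so that $|f_\rho|\le B$. Let $K$ be a Mercer kernel on $\mathcal X$, normalized as in [6] by $\sup_xK(x,x)=1$. Write $\mathcal H_K$ for its RKHS and $K_x=K(x,\cdot)$. This space is separable, because $\mathcal X$ is separable and $K$ is continuous.

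Let $\|\cdot\|_\rho$ be the $L^2$ norm for the law of $X$, and put $\|f\|_{\mathbf x}^2=\frac1m\sum_if(x_i)^2$. The identity $f(x)=\langle f,K_x\rangle_K$ gives

$$\|f\|_{\mathbf x}\le\|f\|_\infty\le\|f\|_K.\tag{2.1}$$

**Definition 1.** Let $\eta_t=\eta t^{-\theta}$, where $0<\eta\le1$ and $0\le\theta<1$. The MCC iterates are $f_1=0$ and

$$f_{t+1}=f_t-\eta_tW_t,\qquad W_t=\frac1m\sum_{i=1}^m\phi_\sigma'(f_t(x_i)-y_i)K_{x_i}.\tag{2.2}$$

**Definition 2.** The projection of $u\in\mathbb R$ is $\hat u=\max\{-B,\min\{u,B\}\}$. The projection $\hat f$ of a function is taken pointwise.

The two hypotheses concern approximation and capacity.

**Assumption 1.** There are $\beta\in(0,1]$ and $c_\beta>0$ such that, for every $\lambda>0$, some $f_\lambda\in\mathcal H_K$ satisfies

$$\|f_\lambda-f_\rho\|_\rho^2+\lambda\|f_\lambda\|_K^2\le c_\beta\lambda^\beta.$$

**Assumption 2.** Let $\mathcal N_{\mathbf x}(\varepsilon)$ be the least number of $\|\cdot\|_{\mathbf x}$-balls of radius $\varepsilon$ that cover the unit ball of $\mathcal H_K$. There are $\zeta\in(0,2)$ and $c_\zeta>0$ such that

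$$\mathbb E\log\mathcal N_{\mathbf x}(\varepsilon)\le c_\zeta\varepsilon^{-\zeta}\qquad\text{for all }\varepsilon>0.$$

From now on both assumptions are in force, $0<\delta<1$, and

$$\gamma=\min\Big\{\frac2{\zeta+2\beta},1\Big\},\qquad\lambda=m^{-\gamma},\qquad c_0=\frac{4B^2}{1-\theta}.\tag{2.3}$$

The constants $C$ below depend only on $B,\eta,\theta,c_\beta,\zeta,c_\zeta$ and are explicit in the proofs.

**Theorem 1.** Suppose that $\lambda\le T^{-(1-\theta)}$ and $\sigma^2\ge\min\{T^{3(1-\theta)}\lambda^{1-\beta},\,c_0T^{1-\theta}\}$. Then, with confidence at least $1-\delta$,

$$\max_{1\le t\le T}\|f_{t+1}\|_K^2\le C\lambda^{\beta-1}\log\frac4\delta .$$

**Theorem 2.** Let $T$ be $m^{\gamma/(1-\theta)}$, rounded up or down to an integer. Suppose that $\sigma^2\ge\min\{T^{(2+\beta)(1-\theta)},\,c_0T^{1-\theta}\}$. Then, with confidence at least $1-\delta$,

$$\|\hat f_{T+1}-f_\rho\|_\rho^2\le C\,m^{-\min\left\{\frac{2\beta}{2\beta+\zeta},\,\beta\right\}}\log\frac4\delta .\tag{2.4}$$

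These statements contain Theorems 1 and 2 of [6]. In each condition on $\sigma$, the first entry of the minimum is the condition imposed there. Both bounds in [6] lose an arbitrarily small power of $m$, and its version of (2.4) has an additional term $T^{3-2\theta}/\sigma^2$.

**Example 1.** If $f_\rho\in\mathcal H_K$, then Assumption 1 holds with $\beta=1$ and $f_\lambda=f_\rho$. With unit step sizes, $T=\lceil m^{2/(2+\zeta)}\rceil$ and $\sigma^2\ge4B^2T$, the rate in (2.4) is $m^{-2/(2+\zeta)}$. The additional term in [6] reaches this size only when $\sigma^2$ is of order $T^4$.

## 3. Discussion and comparison with related work

The only earlier proof of the MCC rate under Assumptions 1 and 2 that we know is that of [6], which builds on Lin, Rosasco and Zhou [10]. It bounds the sample error on a ball by a concentration inequality of Wu, Ying and Zhou [19]. That inequality rests on Talagrand's inequality, chaining and localization. The proof then improves the radius of the ball by a recursion, and stopping the recursion causes the $\epsilon$-loss. Our argument has no radius to estimate. The two short Lemmas 3 and 4 replace both the imported theory and the recursion, and the two theorems come from a single inequality.

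Other routes start from the implicit regularization of gradient descent for convex losses. Paik, Zhou, Telgarsky and Tibshirani [13] isolate the relevant basic inequality, and Vaškevičius, Kanade and Rebeschini [18] connect such inequalities with offset Rademacher complexities. Schölpple, Liu and Steinwart [15] develop a general theory that gives sharp rates for gradient descent with convex smooth losses. Our Lemma 1 adapts the basic inequality to $\phi_\sigma$. One could follow it with an oracle inequality for projected regularized estimators [17, Chapter 7], but the proof would then depend on the same empirical process theory as before.

Integral operator methods treat robust losses under a source condition; see Guo, Hu and Shi [5] and Meng, Mao and Guo [12]. The latter work requires $f_\rho\in\mathcal H_K$ and has higher powers of $\log(1/\delta)$. We use neither the integral operator nor operator concentration.

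Several of our ingredients are known.

- The preliminary norm bound in Lemma 1 is [6, Lemma 2], which follows [5]. We reprove it. Lemma 2 is the usual moment computation behind Bernstein's inequality.
- Integrating an exponential moment against a Gaussian weight is the method of mixtures [2], or the PAC-Bayesian method with a Gaussian prior [9, 1]. The factor two lost under symmetric perturbation of a quasi-convex loss is also known in that literature; see [14, Section 2.1].
- The log-determinant appears in bounds for Gaussian process regression [16, 4] and for projected online ridge regression [20].
- Lemma 4 combines a standard volume comparison with a discrete form of an argument of Khas'minskii [8].

What we add is the uniform estimate for projected functions in Lemma 3, which we have not seen elsewhere, and the resulting proof. The exponent in (2.4) is the known one for regularized least squares [17, 19]. Apart from textbook calculus, probability and matrix algebra [7], no cited result is used below.

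## 4. Error estimates and proofs

### 4.1. Error decomposition

Put

$$S_t=\sum_{j=1}^t\eta_j,\qquad\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,\qquad\Delta_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho).$$

For $\mu>0$, define the penalized sample error

$$\mathcal M_\mu=\sup_{f\in\mathcal H_K}\Psi(f),\qquad\Psi(f)=\tfrac14\|\hat f-f_\rho\|_\rho^2-\Delta_{\mathbf z}(\hat f)-\mu\|f\|_K^2 .$$

It is measurable, since $\Psi$ is continuous and $\mathcal H_K$ is separable. If $\mu S_t\le\frac14$, then the inequality $\Psi(f_{t+1})\le\mathcal M_\mu$ gives, for any $g\in\mathcal H_K$,

$$\begin{aligned}\tfrac14\big(S_t\|\hat f_{t+1}-f_\rho\|_\rho^2+\|f_{t+1}\|_K^2\big)\le{}&\Big\{S_t\big[\mathcal E_{\mathbf z}(\hat f_{t+1})-\mathcal E_{\mathbf z}(g)\big]+\tfrac12\|f_{t+1}\|_K^2\Big\}\\&+S_t\Delta_{\mathbf z}(g)+S_t\mathcal M_\mu .\end{aligned}\tag{4.1}$$

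We bound the three terms on the right in turn.

### 4.2. Computation error

**Lemma 1.** For every $\sigma>0$ we have $\|f_{t+1}\|_K^2\le B^2S_t$. If $\sigma\ge B(1+\sqrt{S_t})$, then for every $g\in\mathcal H_K$,

$$S_t\big[\mathcal E_{\mathbf z}(\hat f_{t+1})-\mathcal E_{\mathbf z}(g)\big]+\tfrac12\|f_{t+1}\|_K^2\le2\|g\|_K^2+4B^2.\tag{4.2}$$

*Proof.* Let $\psi(u)=\phi_\sigma'(u)=ue^{-u^2/(2\sigma^2)}$ and $q(u)=2u\psi(u)-\psi(u)^2$. The number $\psi(u)$ lies between $0$ and $u$. Also $\psi'\le1$ everywhere, and $\psi'\ge0$ on $[-\sigma,\sigma]$. Therefore

$$q\ge\psi^2\ \text{ on }\mathbb R,\qquad q\ge2\phi_\sigma\ \text{ on }[-\sigma,\sigma].\tag{4.3}$$

For the second inequality, note that $q-2\phi_\sigma$ vanishes at $0$ and has derivative $2\psi'(u)(u-\psi(u))$, which has the sign of $u$ on $(-\sigma,\sigma)$.

Fix $j\le t$, and write $r_i=f_j(x_i)-y_i$ and $s_i=g(x_i)-y_i$. Expanding the square in (2.2) and using $2\psi(r_i)s_i\le\psi(r_i)^2+s_i^2$, we get

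$$\begin{aligned}\frac{\|f_j-g\|_K^2-\|f_{j+1}-g\|_K^2}{\eta_j}&=\frac2m\sum_i\psi(r_i)(r_i-s_i)-\eta_j\|W_j\|_K^2\\&\ge\Big[\frac1m\sum_iq(r_i)-\eta_j\|W_j\|_K^2\Big]-\mathcal E_{\mathbf z}(g).\end{aligned}\tag{4.4}$$

The bracket is nonnegative by (4.3), because $\|W_j\|_K^2\le\frac1m\sum_i\psi(r_i)^2$. Taking $g=0$ and summing over $j$ proves the first claim.

Now let $\sigma\ge B(1+\sqrt{S_t})$. The first claim and (2.1) give $|r_i|\le\sigma$. By (4.3), the bracket is then at least $\mathcal R_{\mathbf z}(f_j)-\eta_j\|W_j\|_K^2$. Taylor's formula with $\psi'\le1$ gives

$$\mathcal R_{\mathbf z}(f_{j+1})\le\mathcal R_{\mathbf z}(f_j)-2\eta_j\|W_j\|_K^2+\eta_j^2\|W_j\|_{\mathbf x}^2\le\mathcal R_{\mathbf z}(f_j)-\eta_j\|W_j\|_K^2 .$$

Thus $\mathcal R_{\mathbf z}$ is nonincreasing along the iterates, and the bracket is at least

$$\mathcal R_{\mathbf z}(f_{t+1})\ge\mathcal R_{\mathbf z}(\hat f_{t+1})\ge\mathcal E_{\mathbf z}(\hat f_{t+1})-4B^4/\sigma^2.$$

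The first step holds because projection does not increase the absolute residuals. The second uses $2\phi_\sigma(u)\ge u^2-u^4/(4\sigma^2)$ with $|u|\le2B$.

Multiply (4.4) by $\eta_j$ and sum over $j\le t$. Since $B^2S_t\le\sigma^2$, we obtain

$$S_t\big[\mathcal E_{\mathbf z}(\hat f_{t+1})-\mathcal E_{\mathbf z}(g)\big]+\|f_{t+1}-g\|_K^2\le\|g\|_K^2+4B^2.$$

Finally, $\|f_{t+1}-g\|_K^2\ge\frac12\|f_{t+1}\|_K^2-\|g\|_K^2$. ∎

### 4.3. Sample error by a Gaussian integral

We begin with one fixed function.

**Lemma 2.** Let $g$ be a nonrandom measurable function with $\|g\|_\infty\le M$, where $M\ge B$. With $a=m/(32M^2)$,

$$\mathbb E\,e^{a\left(\frac12\|g-f_\rho\|_\rho^2-\Delta_{\mathbf z}(g)\right)}\le1,\qquad\mathbb E\,e^{a\left(\Delta_{\mathbf z}(g)-\frac32\|g-f_\rho\|_\rho^2\right)}\le1.$$

*Proof.* The quantity $\Delta_{\mathbf z}(g)$ is the average of $m$ independent copies of

$$\xi=(g(X)-f_\rho(X))(g(X)+f_\rho(X)-2Y).$$

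We have $\mathbb E\xi=\|g-f_\rho\|_\rho^2$, $|\xi|\le8M^2$ and $\mathbb E\xi^2\le16M^2\,\mathbb E\xi$. Let $s=1/(32M^2)$. Since $e^v\le1+v+v^2$ for $|v|\le1$,

$$\mathbb Ee^{\pm s\xi}\le\exp\big(\pm s\,\mathbb E\xi+\tfrac s2\,\mathbb E\xi\big).$$

Raise this to the power $m$. ∎

Let $U:\mathcal H_K\to\mathbb R^m$ be the map $Uf=m^{-1/2}(f(x_i))_{i=1}^m$. Then $|Uf|=\|f\|_{\mathbf x}$, and $UU^*$ is the matrix $\frac1m(K(x_i,x_j))_{i,j=1}^m$. Set

$$\Gamma_\mu=\log\det\big(I+\mu^{-1}UU^*\big).$$

The next lemma is the main step.

**Lemma 3.** For every $\mu>0$, with $a=m/(32B^2)$,

$$\mathbb E\exp\big(a\mathcal M_\mu-\tfrac12\Gamma_\mu\big)\le1.$$

*Proof.* For $u,v\in\mathbb R$ and $|y|\le B$,

$$(\hat u-y)^2\ \le\ (\widehat{u+v}-y)^2+(\widehat{u-v}-y)^2\ \le\ 2(\hat u-y)^2+2v^2.\tag{4.5}$$

The left inequality holds because $\hat u$ lies between $\widehat{u-v}$ and $\widehat{u+v}$. For the right one, consider the continuous function $p(u)=(u-y)^2-(\hat u-y)^2$. Its derivative is $0$ for $|u|<B$ and $2(u-y)$ for $|u|>B$. This derivative is nondecreasing since $|y|\le B$, so $p$ is convex. The middle expression in (4.5) therefore equals

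$$2(u-y)^2+2v^2-p(u+v)-p(u-v)\le2(u-y)^2+2v^2-2p(u),$$

as required.

Define

$$\Phi(f)=\tfrac12\|\hat f-f_\rho\|_\rho^2-\Delta_{\mathbf z}(\hat f)-\mu\|f\|_K^2 .$$

Apply the left half of (4.5) to the first term, with $y=f_\rho(x)$. Apply the right half to the second term, with $y=y_i$, and the parallelogram law to the third. For all $f,h\in\mathcal H_K$ this gives

$$\tfrac12\big[\Phi(f+h)+\Phi(f-h)\big]\ge\Psi(f)-|Uh|^2-\mu\|h\|_K^2.\tag{4.6}$$

Let $V\subset\mathcal H_K$ be a nonrandom finite-dimensional subspace with Lebesgue measure $dh$, and put $J=\int_Ve^{-a\mu\|h\|_K^2}dh$. Lemma 2 applied to each $\hat h$, together with Tonelli's theorem, yields

$$\mathbb E\int_Ve^{a\Phi(h)}dh\le J.\tag{4.7}$$

Now fix the sample and any $f\in V$. Lebesgue measure is invariant under $h\mapsto f\pm h$. Hence convexity of the exponential and (4.6) give

$$\begin{aligned}\int_Ve^{a\Phi(h)}dh&=\int_V\frac{e^{a\Phi(f+h)}+e^{a\Phi(f-h)}}2\,dh\\&\ge e^{a\Psi(f)}\int_Ve^{-a\left(\mu\|h\|_K^2+|Uh|^2\right)}dh\\&=e^{a\Psi(f)}\,J\,\det\big(I+\mu^{-1}U_V^*U_V\big)^{-1/2},\end{aligned}$$

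where $U_V$ is the restriction of $U$ to $V$. The determinant equals $\det(I+\mu^{-1}U_VU_V^*)$, which is at most $e^{\Gamma_\mu}$ because $U_VU_V^*\preceq UU^*$.

The left side does not depend on $f$. Taking the supremum over $f\in V$ and using (4.7), we find

$$\mathbb E\exp\Big(a\sup_V\Psi-\tfrac12\Gamma_\mu\Big)\le1.$$

Let $V$ increase through a sequence of subspaces with dense union. Then $\sup_V\Psi$ increases to $\mathcal M_\mu$, and monotone convergence finishes the proof. ∎

### 4.4. Bounding the determinant

This is the only place where Assumption 2 enters. Put

$$A=c_\zeta e^\zeta\int_0^\infty\frac{s^{-\zeta/2}}{1+s}\,ds,$$

which is finite because $0<\zeta<2$.

**Lemma 4.** If $b=4A\mu^{-\zeta/2}+(m\mu)^{-1}$, then $\mathbb Ee^{\Gamma_\mu/b}\le2$.

*Proof.* Write $\Gamma=\Gamma_\mu$, and let $n(s)$ be the number of eigenvalues of $UU^*$ larger than $s$. The image under $U$ of the unit ball contains an $n(s)$-dimensional Euclidean ball of radius $\sqrt s$. By comparison of volumes, covering it with balls of radius $\sqrt s/e$ takes at least $e^{n(s)}$ balls. So $n(s)\le\log\mathcal N_{\mathbf x}(\sqrt s/e)$, and

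$$\mathbb E\Gamma=\mathbb E\int_0^\infty\frac{n(s)}{\mu+s}\,ds\le A\mu^{-\zeta/2}\le\frac b4.\tag{4.8}$$

If a symmetric matrix $D\succeq I$ is split into two diagonal blocks $P$ and $Q$, the Schur complement of $P$ lies between $I$ and $Q$. Consequently

$$\det P\le\det D\le\det P\,\det Q,\tag{4.9}$$

and the same holds with $P$ and $Q$ exchanged.

Let $G_i$ and $G_i'$ be the log-determinants of the principal submatrices of $I+\mu^{-1}UU^*$ indexed by $\{1,\dots,i\}$ and $\{i+1,\dots,m\}$, respectively. Thus $G_0=G_m'=0$ and $G_m=\Gamma$. Put $d_i=G_i-G_{i-1}$. By (4.9) and $K(x_i,x_i)\le1$,

$$0\le d_i\le\log\Big(1+\frac1{m\mu}\Big)\le b,\qquad\Gamma-G_i\le G_i'\le\Gamma.$$

Telescoping, and using $e^v-1\le2v$ on $[0,1]$, we get

$$e^{\Gamma/b}-1=\sum_{i=1}^m\big(e^{d_i/b}-1\big)e^{(\Gamma-G_i)/b}\le\frac2b\sum_{i=1}^md_i\,e^{G_i'/b}.$$

Here $d_i$ depends only on $x_1,\dots,x_i$, and $G_i'$ only on the remaining points. Independence and (4.8) give

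$$\mathbb Ee^{\Gamma/b}-1\le\frac{2\,\mathbb E\Gamma}b\,\mathbb Ee^{\Gamma/b}\le\frac12\,\mathbb Ee^{\Gamma/b}.$$

The expectation is finite because $\Gamma\le mb$, so it is at most $2$. ∎

### 4.5. Bounding the total error

Write $\tau=T^{1-\theta}\ge1$. The step sizes satisfy

$$\eta\tau\le S_T\le\frac{\tau}{1-\theta}.\tag{4.10}$$

**Proposition 1.** Suppose that $\tau\le2/\lambda$ and $\sigma^2\ge c_0\tau$. Then, with confidence at least $1-\delta$, simultaneously for all $1\le t\le T$,

$$S_t\|\hat f_{t+1}-f_\rho\|_\rho^2+\|f_{t+1}\|_K^2\le C_0\lambda^{\beta-1}\log\frac4\delta,$$

where $C_0$ depends only on $B,\theta,c_\beta,\zeta,c_\zeta$.

*Proof.* Set

$$L=\frac2{1-\theta},\qquad\mu=\frac\lambda{4L},\qquad M^2=(B^2+c_\beta)\lambda^{\beta-1},\qquad\ell=\log\frac4\delta>1.$$

For $t\le T$, (4.10) gives $S_t\le L/\lambda$ and $\sigma\ge2B\sqrt{\tau/(1-\theta)}\ge B(1+\sqrt{S_t})$. Hence (4.1) and (4.2) both apply, and we use them with $g=f_\lambda$. Assumption 1 gives $\|f_\lambda\|_K^2\le c_\beta\lambda^{\beta-1}$. In particular, $M\ge\max\{B,\|f_\lambda\|_\infty\}$.

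Apply Markov's inequality to Lemmas 2, 3 and 4. Outside an event of probability at most $(1+1+2)e^{-\ell}=\delta$,

$$\Delta_{\mathbf z}(f_\lambda)\le\frac32c_\beta\lambda^\beta+\frac{32M^2\ell}m,\qquad\mathcal M_\mu\le\frac{32B^2}m\Big(\frac{\Gamma_\mu}2+\ell\Big),\qquad\Gamma_\mu\le b\ell.$$

The choice of $\gamma$ in (2.3) ensures that

$$\frac1m\le\lambda\le1,\qquad\frac{\lambda^{-\zeta/2}}m\le\lambda^\beta.$$

It follows that $b\le4L(4A+1)\lambda^{-\zeta/2}$ and

$$\Delta_{\mathbf z}(f_\lambda)+\mathcal M_\mu\le C_1\lambda^\beta\ell,\qquad C_1=34c_\beta+64B^2\big(1+L(4A+1)\big).$$

Insert this and (4.2) into (4.1), and use $S_t\le L/\lambda$. The claim follows with $C_0=8c_\beta+16B^2+4LC_1$. ∎

**Proof of Theorem 1.** If $\sigma^2\ge c_0\tau$, apply Proposition 1. Otherwise the hypothesis gives $\tau^3\lambda^{1-\beta}\le\sigma^2<c_0\tau$, so that $\tau\le\tau^2<c_0\lambda^{\beta-1}$. The first claim of Lemma 1 then yields, for every $t\le T$,

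$$\|f_{t+1}\|_K^2\le\frac{B^2\tau}{1-\theta}\le\frac{c_0^2}4\lambda^{\beta-1}.$$

So the theorem holds with $C=\max\{C_0,c_0^2/4\}$. ∎

**Proof of Theorem 2.** The choice of $T$ gives $1/(2\lambda)\le\tau\le2/\lambda$. If $\sigma^2\ge c_0\tau$, take $t=T$ in Proposition 1 and divide by $S_T\ge\eta/(2\lambda)$. With confidence at least $1-\delta$,

$$\|\hat f_{T+1}-f_\rho\|_\rho^2\le\frac{2C_0}\eta\,\lambda^\beta\log\frac4\delta .$$

Otherwise $\tau^{2+\beta}\le\sigma^2<c_0\tau$, so that $\lambda^{-\beta}\le2\tau^\beta\le2c_0$. In this case projection alone gives

$$\|\hat f_{T+1}-f_\rho\|_\rho^2\le4B^2\le8B^2c_0\lambda^\beta.$$

Since $\lambda^\beta=m^{-\min\{2\beta/(2\beta+\zeta),\,\beta\}}$, the bound (2.4) holds with $C=\max\{2C_0/\eta,\,8B^2c_0\}$. ∎
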